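# Stability and $\mathcal H_\infty$ margins of positive networks when $k$ edges are modified simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stable networks with non-negative edge weights, Lindmark and Altafini computed the stability margin and the $\mathcal H_\infty$ effect of a single edge modification, and left open the case of $k$ arbitrary edges. For the same networks, we study the smallest spectral norm of a modification of at most $k$ edges that either causes instability or changes the transfer function by at least $\gamma$ in $\mathcal H_\infty$ norm. The edges may be restricted to any candidate set, and the weights may have either sign. We give a polynomial-time algorithm that finds such a modification with norm at most $51\sqrt k$ times the smallest possible. Exact computation is NP-hard. Under the Strongish Planted Clique Hypothesis the order $\sqrt k$ cannot be improved, even if the running time is allowed an arbitrary factor depending on $k$.

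**Key words:** Complex networks, Positive systems, Stability radius, System norms, Network topology design, Approximation algorithms.

## 1 Introduction

The links of a networked control system seldom change one at a time. A reconfiguration, a common-cause fault or an attack affects several of them, although usually few compared with the size of the network. Links that are harmless individually may together close a feedback loop of high gain. A robustness analysis must therefore determine both which links are involved and how the change in weight is distributed among them.

For one link the problem is well understood. Lindmark and Altafini [15, Theorems 1 and 2] showed that in a stable positive network one matrix inversion gives, for every edge, the stability margin and the $\mathcal H_\infty$ norm of the resulting change in the transfer function. Bounds on Gramian metrics after a single edge modification are given in [4]. The conclusions of [15] propose the stability margin under simultaneous modification of $k$ arbitrary edges as an open direction.

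Existing work on several links mostly prescribes their positions. For positive systems, stability radii were computed by Son and Hinrichsen [19], and Colombino and Smith [5] gave an exact convex test for block-diagonal uncertainty. For general systems with a given sparsity pattern, iterative methods are developed in [11,16]. Unknown positions have been treated by limiting the number of disturbance channels [20], or by an $\ell_1$ budget on diagonal uncertainty [12,13]. Approximation guarantees in terms of $k$ are known for sparse principal components and sparse singular vectors [3,14]. Those objectives are quadratic or bilinear forms, whereas instability of a directed network can depend on a cycle passing through all the modified edges. We know of no earlier $O(\sqrt k)$ guarantee for general candidate sets or for the $\mathcal H_\infty$ effect.

In this paper we consider discrete-time stable positive networks and measure a modification by its spectral norm, as in the discussion of fragility in [15]. We first express the stability test and the $\mathcal H_\infty$ test, for any number of edges, through one spectral radius. For one edge with a positive weight this gives back the two formulas of [15].

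Our main result, Theorem 1, concerns the choice of the edges. For every candidate set, every $k$ and every level $\gamma$, it determines the margin within a factor $51\sqrt k$ in polynomial time, and it produces edges and weights attaining the estimate. The central step is a lemma on non-negative matrices, which finds a cycle of high gain whose steps pass through disjoint sets of intermediate indices. Theorem 2 shows that exact computation is NP-hard and that, under the hypothesis of [17], the order $\sqrt k$ is optimal.

Section 2 introduces the model. Section 3 characterizes the critical modifications, and Section 4 treats the selection of $k$ edges. Section 5 contains two applications.

## 2 Preliminaries

### 2.1 Notation

Inequalities and the modulus $|\cdot|$ are entrywise, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is a canonical basis vector. We write $\rho(P)$ for the spectral radius, $\bar\sigma(P)$ for the spectral norm, and $P_{ST}$ for the submatrix with rows $S$ and columns $T$. A *contraction* is a matrix with $\bar\sigma(P)\le1$. We use $1/0=\infty$ and $1/\infty=0$.

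For vectors $x_1,\dots,x_d$, a bar denotes the entrywise root sum of squares, $\bar x=(\sum_i|x_i|^2)^{1/2}$. Minkowski's inequality gives

$$P\ge0,\quad y_i=Px_i\ \text{ for all } i\quad\Longrightarrow\quad \bar y\le P\bar x. \tag{1}$$

### 2.2 Network model

The network has nodes $\mathcal V=\{1,\dots,n\}$ and dynamics

$$x(\tau+1)=Ax(\tau)+Bu(\tau),\qquad y(\tau)=Cx(\tau).$$

Throughout, $A,B,C\ge0$ and $\rho(A)<1$. This includes the model of [15], where $B$ and $C$ select input and output nodes. We put $M=(I-A)^{-1}\ge0$.

A *modification* is a real matrix $\Delta$ added to $A$. Its *edges* are the pairs $(s,t)$ with $\Delta_{ts}\ne0$, where $s$ is the source and $t$ the target. A set of edges is called a *forest* if the undirected bipartite graph on $\{1,\dots,2n\}$ that joins $s$ to $n+t$ for each edge $(s,t)$ has no cycle.

### 2.3 System norms and margins

Following [15], the effect of $\Delta$ is described by the delta system

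$$G^\delta(z)=C(zI-A-\Delta)^{-1}B-C(zI-A)^{-1}B.$$

When $\rho(A+\Delta)<1$, its norm is $\|G^\delta\|_{\mathcal H_\infty}=\max_{|z|=1}\bar\sigma(G^\delta(z))$.

**Definition 1.** Let $\gamma\in(0,\infty]$. A modification is *$\gamma$-critical* if $\rho(A+\Delta)\ge1$, or if $\rho(A+\Delta)<1$ and $\|G^\delta\|_{\mathcal H_\infty}\ge\gamma$. Given a nonempty candidate set $\mathcal F\subseteq\mathcal V\times\mathcal V$ and $k\ge1$, the *$k$-edge margin* is

$$r_k(\gamma)=\inf\{\bar\sigma(\Delta):\ \Delta\text{ is }\gamma\text{-critical and has at most }k\text{ edges, all in }\mathcal F\}.$$

Thus $r_k(\infty)$ is the stability margin for $k$ edges. We may assume $k\le n^2$.

We shall use three classical results.

**Proposition 1** ([1]). Let $P\ge0$ be square. Then $\rho(P)$ is an eigenvalue with a non-negative eigenvector, called a Perron vector. If $Px\ge x$ for some $x\ge0$, $x\ne0$, then $\rho(P)\ge1$. The inverse $(I-P)^{-1}$ exists and is non-negative if and only if $\rho(P)<1$. Both $\rho$ and $\bar\sigma$ are nondecreasing in the entries of a non-negative matrix.

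**Proposition 2** (supply and demand [8]). Let $\mathcal E$ be a set of edges, with supplies $p_s\ge0$ and demands $q_t\ge0$. For $T\subseteq\mathcal V$, let $S(T)$ be the set of sources of edges of $\mathcal E$ with target in $T$. If $\sum_{t\in T}q_t\le\sum_{s\in S(T)}p_s$ for all $T$, then there are $\pi_{ts}\ge0$, vanishing for $(s,t)\notin\mathcal E$, with $\sum_s\pi_{ts}=q_t$ and $\sum_t\pi_{ts}\le p_s$. They are found by one maximum flow computation.

**Proposition 3** ([6]). Let $\varphi$ be a nondecreasing submodular set function with $\varphi(\emptyset)=0$. The greedy algorithm finds an independent set of a given matroid whose value is at least half the maximum of $\varphi$ over all independent sets.

## 3 Multiple edge modifications in networks with stable dynamics

Let $B_\gamma=\gamma^{-1/2}MB$ and $C_\gamma=\gamma^{-1/2}CM$, both zero if $\gamma=\infty$. Define the symmetric matrices

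$$H=\begin{bmatrix}B_\gamma B_\gamma^\top&M\\ M^\top&C_\gamma^\top C_\gamma\end{bmatrix}\ge0,\qquad \widehat\Delta=\begin{bmatrix}0&\Delta^\top\\ \Delta&0\end{bmatrix}.$$

The product $\widehat\Delta H$ couples the steady state of the network with that of its dual. Coupling a system with its adjoint is the device behind the usual tests for the $\mathcal H_\infty$ norm [2].

### 3.1 Stability bounds and the $\mathcal H_\infty$ norm for non-negative modifications

**Lemma 1.** If a modification $\Delta$ of arbitrary signs is $\gamma$-critical, then there are complex vectors $x,v,u$ with

$$v=\Delta x\ne0,\qquad |x|\le M|v|+B_\gamma|u|,\qquad \big\|C_\gamma|v|\big\|\ge\|u\|.$$

**Proof.** Let $R(z)=(zI-A)^{-1}$. The Neumann series gives $|R(z)|\le M$ for $|z|\ge1$.

Suppose that $(A+\Delta)x=zx$ with $x\ne0$ and $|z|\ge1$. Then $v=\Delta x$ satisfies $x=R(z)v$, and the claim holds with $u=0$.

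Otherwise $\gamma<\infty$, and $\|G^\delta(z)u_0\|\ge\gamma\|u_0\|$ for some $|z|=1$ and $u_0\ne0$. Put $x=(zI-A-\Delta)^{-1}Bu_0$ and $v=\Delta x$. Then $x=R(z)(v+Bu_0)$ and $G^\delta(z)u_0=CR(z)v$. Hence $v\ne0$, and the claim holds with $u=\sqrt\gamma\,u_0$. ∎

A *witness* for $\Delta\ge0$ is a pair of non-negative vectors $(v,u)$ such that

$$v\ne0,\qquad v\le\Delta(Mv+B_\gamma u),\qquad \|C_\gamma v\|\ge\|u\|. \tag{2}$$

**Proposition 4.** For $\Delta\ge0$ the following are equivalent:

- (a) $\Delta$ is $\gamma$-critical;
- (b) $\Delta$ has a witness;
- (c) $\rho(\widehat\Delta H)\ge1$.

**Proof.** *(a) implies (b).* The pair $(|v|,|u|)$ from Lemma 1 is a witness.

*(b) implies (a) and (c).* Suppose first that $\rho(\Delta M)\ge1$. Since $\Delta M$ is a diagonal block of $\widehat\Delta H$, (c) holds. If $A+\Delta$ were stable, then

$$(I-\Delta M)^{-1}=I+\Delta(I-A-\Delta)^{-1}\ge0,$$

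contradicting Proposition 1. So (a) holds too.

Suppose now that $\rho(\Delta M)<1$. Put $N=(I-\Delta M)^{-1}\Delta\ge0$ and $K=C_\gamma NB_\gamma$. A witness satisfies $v\le NB_\gamma u$. Therefore $u\ne0$, $\gamma<\infty$ and $\|Ku\|\ge\|u\|$, so $\bar\sigma(K)\ge1$. Since $(I-A-\Delta)^{-1}=M+MNM\ge0$, the modified network is stable and $G^\delta(1)=\gamma K$. This proves (a).

For (c), let $u_1$ be a Perron vector of $K^\top K$, and set

$$v_1=NB_\gamma u_1,\qquad \eta_1=N^\top C_\gamma^\top C_\gamma v_1.$$

Then $B_\gamma^\top\eta_1=K^\top Ku_1\ge u_1$, so $\eta_1\ne0$. From $N=\Delta+\Delta MN=\Delta+NM\Delta$ we get

$$v_1\le\Delta(Mv_1+B_\gamma B_\gamma^\top\eta_1),\qquad \eta_1=\Delta^\top(M^\top\eta_1+C_\gamma^\top C_\gamma v_1).$$

The stacked vector $\zeta=(\eta_1,v_1)$ thus satisfies $\widehat\Delta H\zeta\ge\zeta$, which gives (c).

*(c) implies (b).* Let $(\eta,v)$ be a Perron vector of $\widehat\Delta H$, with eigenvalue $\rho\ge1$. Put

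$$u=B_\gamma^\top\eta,\qquad x=Mv+B_\gamma u,\qquad \xi=M^\top\eta+C_\gamma^\top C_\gamma v.$$

Then $\rho v=\Delta x$ and $\rho\eta=\Delta^\top\xi$, so $\xi^\top v=\eta^\top x$. Cancelling $\eta^\top Mv$ gives $\|C_\gamma v\|=\|u\|$. If $v\ne0$, then $(v,u)$ is a witness. If $v=0$, then $\rho\eta=\Delta^\top M^\top\eta$, so $\rho(\Delta M)\ge1$. In that case a Perron vector of $\Delta M$, paired with the zero vector, is a witness. ∎

**Remark 1.** For $\Delta=we_te_s^\top$ with $w>0$, the computation reduces to a $2\times2$ matrix and gives

$$\rho(\widehat\Delta H)=w\Big(M_{st}+\frac{\|CMe_t\|\,\|B^\top M^\top e_s\|}{\gamma}\Big).$$

With $\gamma=\infty$, Proposition 4 yields the stability margin $1/M_{st}$. Below this margin, solving for $\gamma$ yields

$$\|G^\delta\|_{\mathcal H_\infty}=\frac{w\,\|CMe_t\|\,\|B^\top M^\top e_s\|}{1-wM_{st}}.$$

These are the formulas of [15, Theorems 1 and 2].

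### 3.2 Modifications of arbitrary sign

Replacing $\Delta$ by $|\Delta|$ can increase the spectral norm, so signs must be removed in another way. The next lemma does this. It will also turn a periodic modification into a constant one. For $d=1$ it is a finite-dimensional relative of the interpolation theorem of Hopenwasser [9]. For block-diagonal patterns, the reduction to non-negative perturbations appears in [5].

**Lemma 2.** Let $\Delta_1,\dots,\Delta_d$ have their edges in a set $\mathcal E$ and satisfy $\bar\sigma(\Delta_i)\le w$. Let $v_i=\Delta_ix_i$ with $x_i\in\mathbb C^n$. Then there is $\Delta\ge0$ with $\bar\sigma(\Delta)\le w$ and $\Delta\bar x=\bar v$, whose edges form a forest in $\mathcal E$.

**Proof.** The entries of $v_i$ in $T$ depend only on the entries of $x_i$ in $S(T)$. Using $\bar\sigma(\Delta_i)\le w$ and summing over $i$,

$$\sum_{t\in T}\bar v_t^2\le w^2\sum_{s\in S(T)}\bar x_s^2.$$

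Proposition 2 gives $\pi\ge0$ on $\mathcal E$ with $\sum_s\pi_{ts}=\bar v_t^2$ and $\sum_t\pi_{ts}\le w^2\bar x_s^2$.

If the support of $\pi$ contains a cycle of the bipartite graph, alternately add and subtract the same amount along it until an entry vanishes. Row and column sums are unchanged. After at most $|\mathcal E|$ such steps the support is a forest.

Put $\Delta_{ts}=\pi_{ts}/(\bar v_t\bar x_s)$ where $\pi_{ts}>0$, in which case the denominator is positive, and put $\Delta_{ts}=0$ elsewhere. Then $\Delta\bar x=\bar v$. For real vectors $p,q$, the Cauchy–Schwarz inequality on the support of $\pi$ (the Schur test) gives

$$|p^\top\Delta q|\le\Big(\sum\pi_{ts}\frac{p_t^2}{\bar v_t^2}\Big)^{1/2}\Big(\sum\pi_{ts}\frac{q_s^2}{\bar x_s^2}\Big)^{1/2}\le w\|p\|\|q\|.\qquad∎$$

Let $\mathcal D_k$ be the compact set of non-negative contractions whose edges form a forest in $\mathcal F$ with at most $k$ edges.

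**Proposition 5.** For every $\gamma$-critical $\Delta$ there is a $\gamma$-critical $\Delta_+\ge0$ with $\bar\sigma(\Delta_+)\le\bar\sigma(\Delta)$, whose edges form a forest among those of $\Delta$. Consequently,

$$r_k(\gamma)=\frac1{\mu_k},\qquad \mu_k=\max_{\Delta\in\mathcal D_k}\rho(\widehat\Delta H). \tag{3}$$

**Proof.** Apply Lemma 2, with $d=1$, to the vectors of Lemma 1. The resulting $\Delta_+$ satisfies $\Delta_+|x|=|v|$, so $(|v|,|u|)$ is a witness for it. Hence only positive multiples of members of $\mathcal D_k$ need be considered in Definition 1. By Proposition 4, such a multiple $w\Delta$ is critical exactly when $w\rho(\widehat\Delta H)\ge1$. ∎

In particular, the margin is unchanged if one requires $A+\Delta\ge0$, as is done in [15].

## 4 Selecting $k$ edges

The maximum in (3) ranges over exponentially many edge sets. We now replace it by a problem that dynamic programming can solve.

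### 4.1 Relays and tours

A candidate edge $(s,t)$ corresponds to two positions in a $2n\times2n$ matrix: the *forward arc* $(n+t,s)$ and the *backward arc* $(s,n+t)$. We write an arc as $a=(a',a'')$, with row $a'$ and column $a''$.

**Lemma 3.** Given non-negative $p,q\in\mathbb R^{2n}$ and $m\ge1$, one can compute, in polynomially many operations, a contraction $Y\ge0$ supported on at most $m$ arcs with the following property. If $\Delta\in\mathcal D_k$, and $Z$ is obtained from $\widehat\Delta$ by setting all but at most $m$ entries to zero, then

$$p^\top Yq\ge\tfrac14\,p^\top Zq.$$

**Proof.** For a set $W$ of arcs let

$$\varphi(W)=\sum_jq_j\Big(\sum_{i:(i,j)\in W}p_i^2\Big)^{1/2}.$$

This function is nondecreasing, and it is submodular because the square root is concave. The sets of at most $m$ arcs with at most one arc in each row are the independent sets of a matroid.

A matrix supported on an independent set $W$ has columns with disjoint supports. It is therefore a contraction exactly when each column has norm at most one. The maximum of $p^\top Yq$ over these contractions is $\varphi(W)$. It is attained by placing in each column the corresponding entries of $p$, normalized unless they all vanish.

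Proposition 3 thus gives a contraction $Y_1\ge0$ within a factor two of the best one supported on an independent set. Exchanging rows and columns gives $Y_2$. Let $Y$ be the better of the two.

Choose a root in each tree of the forest of $\Delta$. For every nonzero $Z_{ij}$, either $j$ is the parent of $i$ or $i$ is the parent of $j$. This splits $Z$ as $Z_1+Z_2$, where $Z_1$ has at most one nonzero entry per row and $Z_2$ at most one per column. Both are contractions, since $0\le Z_1,Z_2\le\widehat\Delta$. Hence

$$p^\top Zq\le2p^\top Y_1q+2p^\top Y_2q\le4p^\top Yq.\qquad∎$$

Let $Y(i,j,m)$ be this matrix for $p=He_i$ and $q=He_j$, so that $p^\top Yq=(HYH)_{ij}$. We define two kinds of *move* from an arc $a$ to an arc $b$, with $a=b$ allowed.

| Move | Gain | Duration | Arcs used |
|---|---|---|---|
| Direct | $H_{a''b'}$ | 1 | $a$ |
| Relay of size $m$, $1\le m\le k$ | $(HYH)_{a''b'}$, where $Y=Y(a'',b',m)$ | 2 | $a$ and the support of $Y$ |

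**Definition 2.** A *tour* is a closed sequence of moves $a_1\to\dots\to a_\ell\to a_1$, with $\ell\ge1$, that uses at most $k$ forward arcs and at most $k$ backward arcs, counted with repetition. If its total duration is $d$, its *rate* is the $d$-th root of the product of its gains.

A tour has at most $2k$ moves, so $d\le4k$. To find a tour of largest rate, tabulate the largest product of gains of a sequence of moves with given first arc, last arc, forward count, backward count and duration. The table has $O(|\mathcal F|^2k^3)$ entries. Each is computed from $O(|\mathcal F|k)$ entries of smaller duration. It then suffices to compare the entries of positive duration whose first and last arcs agree.

### 4.2 From a tour to a modification

The moves of a tour may share nodes, so adding their matrices could give a large norm. Also, its forward and backward arcs may together belong to $2k$ different edges. Neither fact causes any loss.

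**Proposition 6.** From a tour of rate $\lambda>0$ one can compute, in polynomially many operations, a $\gamma$-critical $\Delta\ge0$ with at most $k$ edges, all in $\mathcal F$, and $\bar\sigma(\Delta)\le1/\lambda$.

**Proof.** Go through the moves in order. For a direct move from $a$, list the matrix $e_{a'}e_{a''}^\top$. For a relay from $a$, list $e_{a'}e_{a''}^\top$ followed by its matrix $Y$. This gives non-negative contractions $X_1,\dots,X_d$ with

$$X_1HX_2H\cdots X_dH\,e_{a_1'}=\lambda^de_{a_1'}.$$

Set $\zeta_{d+1}=e_{a_1'}$ and $\zeta_i=\lambda^{-1}X_iH\zeta_{i+1}$ for $i=d,\dots,1$. Then $\zeta_1=\zeta_{d+1}\ne0$. Write

$$\zeta_i=\begin{bmatrix}\eta_i\\ v_i\end{bmatrix},\qquad \lambda^{-1}X_i=\begin{bmatrix}0&\Gamma_i^\top\\ \Delta_i&0\end{bmatrix}.$$

All $\Delta_i$ and $\Gamma_i$ have norm at most $1/\lambda$. The $\Delta_i$ together have at most $k$ edges, all in $\mathcal F$, and the same holds for the $\Gamma_i$. With $u_i=B_\gamma^\top\eta_i$ and $y_i=C_\gamma v_i$, the recursion reads

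$$v_i=\Delta_i(Mv_{i+1}+B_\gamma u_{i+1}),\qquad \eta_i=\Gamma_i^\top(M^\top\eta_{i+1}+C_\gamma^\top y_{i+1}). \tag{4}$$

Take root sums of squares over $i=1,\dots,d$. At least one of the following holds:

1. $\bar v\ne0$ and $\|\bar y\|\ge\|\bar u\|$;
2. $\bar\eta\ne0$ and $\|\bar u\|\ge\|\bar y\|$.

Indeed, $\bar v=0$ forces $\bar y=0$ and $\bar\eta\ne0$, while $\bar\eta=0$ forces $\bar u=0$ and $\bar v\ne0$. If neither vanishes, one of the two inequalities holds.

In the first case, put $x_i=Mv_{i+1}+B_\gamma u_{i+1}$. By (1) and periodicity,

$$\bar x\le M\bar v+B_\gamma\bar u,\qquad \bar y\le C_\gamma\bar v.$$

Lemma 2 gives $\Delta\ge0$ on the edges of the $\Delta_i$, with $\bar\sigma(\Delta)\le1/\lambda$ and $\Delta\bar x=\bar v$. Then $(\bar v,\bar u)$ satisfies (2), so $\Delta$ is $\gamma$-critical.

In the second case, consider the dual network $(A^\top,C^\top,B^\top)$. For it, the roles of $M,B_\gamma,C_\gamma$ are played by $M^\top,C_\gamma^\top,B_\gamma^\top$. The same argument, applied to the second recursion in (4), gives a critical modification $\Delta^\top$ of the dual, where $\Delta$ has its edges among those of the $\Gamma_i$. Transposition preserves the spectral radius, the spectral norm and the $\mathcal H_\infty$ norm. So $\Delta$ has the required properties. ∎

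### 4.3 Cycles with disjoint intermediate sets

It remains to show that a tour of large rate exists. A *cycle* of an $m\times m$ matrix $P\ge0$ is a sequence $c=(a_1,\dots,a_\ell)$ of distinct indices, with $\ell\ge1$. Its weight is $\Pi(c)=\prod_iP_{a_ia_{i+1}}$, where $a_{\ell+1}=a_1$. It is classical [7] that, if $\rho(P)>0$, some cycle satisfies

$$\Pi(c)^{1/\ell}\ge\rho(P)/m. \tag{5}$$

To see this, take a Perron vector $x$. For every $a$ with $x_a>0$ there is $b$ with $P_{ab}x_b\ge\rho(P)x_a/m$. Follow these choices until an index repeats, and multiply the inequalities along the cycle obtained.

Applying (5) to the square of a matrix loses only $\sqrt m$ per step. However, each double step may then use all $m$ intermediate indices, which would exceed the budget of a tour. The next lemma shows that, at the cost of a constant, each intermediate index need be used only once.

**Lemma 4.** Let $L\ge0$ be $m\times m$ with $\rho(L)>0$. There are distinct indices $a_1,\dots,a_\ell$ and pairwise disjoint nonempty sets $V_1,\dots,V_\ell\subseteq\{1,\dots,m\}$ such that

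$$\Big(\prod_{i=1}^\ell\ \sum_{b\in V_i}L_{a_ib}L_{ba_{i+1}}\Big)^{1/\ell}\ge\frac{\rho(L)^2}{108\,m}.$$

**Proof.** Let $\kappa_\ell=\frac{2}{3\ell}\binom{2\ell-2}{\ell-1}$, which is $2/3$ times the $(\ell-1)$-th Catalan number. The Catalan recursion and elementary bounds give

$$\sum_{h=1}^{\ell-1}\kappa_h\kappa_{\ell-h}=\tfrac23\kappa_\ell\quad(\ell\ge2),\qquad (2/3)^\ell\le\kappa_\ell\le4^\ell\quad(\ell\ge1). \tag{6}$$

*Choice of the cycle.* Put $P=L^2$. Among all its cycles, choose $c=(a_1,\dots,a_\ell)$ maximizing $(\Pi(c)/\kappa_\ell^2)^{1/\ell}$, and call the maximum $\theta$. By (5) and (6), $\theta\ge\rho(L)^2/(16m)$. Hence

$$\Pi(c)^{1/\ell}=\theta\,\kappa_\ell^{2/\ell}\ge\frac{\rho(L)^2}{36\,m}. \tag{7}$$

Define probability vectors $\nu_i$ and their overlaps $\omega_{ij}$ by

$$\nu_i(b)=\frac{L_{a_ib}L_{ba_{i+1}}}{P_{a_ia_{i+1}}},\qquad \omega_{ij}=\sum_b\sqrt{\nu_i(b)\nu_j(b)}.$$

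*The overlaps are small.* Let $j\ne i$, and let $h\in\{1,\dots,\ell-1\}$ be $j-i$ modulo $\ell$. Replace the steps $a_i\to a_{i+1}$ and $a_j\to a_{j+1}$ by $a_j\to a_{i+1}$ and $a_i\to a_{j+1}$. This splits $c$ into cycles $c_1$ and $c_2$ of lengths $h$ and $\ell-h$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}P_{a_ja_{i+1}}P_{a_ia_{j+1}}&\ge\Big(\sum_b\sqrt{L_{a_jb}L_{ba_{i+1}}L_{a_ib}L_{ba_{j+1}}}\Big)^2\\&=\omega_{ij}^2\,P_{a_ia_{i+1}}P_{a_ja_{j+1}}.\end{aligned}$$

Together with the maximality of $\theta$, this gives

$$\omega_{ij}^2\,\theta^\ell\kappa_\ell^2=\omega_{ij}^2\,\Pi(c)\le\Pi(c_1)\Pi(c_2)\le\theta^\ell\kappa_h^2\kappa_{\ell-h}^2.$$

Thus $\omega_{ij}\le\kappa_h\kappa_{\ell-h}/\kappa_\ell$. For fixed $i$, each $h$ occurs for exactly one $j$. By (6),

$$\sum_{j\ne i}\omega_{ij}\le\tfrac23,$$

which also holds trivially when $\ell=1$.

*Choice of the sets.* Let

$$V_i=\{b:\ \nu_i(b)>\nu_j(b)\text{ for all }j\ne i\}.$$

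These sets are pairwise disjoint. If $b\notin V_i$, then $\nu_i(b)\le\sqrt{\nu_i(b)\nu_j(b)}$ for some $j\ne i$. Therefore $\sum_{b\notin V_i}\nu_i(b)\le2/3$, that is,

$$\sum_{b\in V_i}L_{a_ib}L_{ba_{i+1}}\ge\tfrac13P_{a_ia_{i+1}}>0.$$

Multiplying over $i$ and using (7) proves the lemma. ∎

### 4.4 The margin for $k$ arbitrary edges

In the next statement, arithmetic operations, comparisons and extraction of roots each count as one operation. Remark 2 treats finite precision.

**Theorem 1.** Let $A,B,C\ge0$ with $\rho(A)<1$. Let $\mathcal F$ be any nonempty candidate set, let $k\ge1$, and let $\gamma\in(0,\infty]$. The largest rate $\lambda$ of a tour satisfies

$$r_k(\gamma)\le\frac1\lambda\le\min\{2k,\,51\sqrt k\}\;r_k(\gamma). \tag{8}$$

A number of operations polynomial in $n$ suffices to compute $\lambda$ and, if $\lambda>0$, a $\gamma$-critical modification $\Delta\ge0$ with at most $k$ edges, all in $\mathcal F$, and $\bar\sigma(\Delta)\le1/\lambda$.

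**Proof.** The computation and the first inequality follow from Section 4.1 and Proposition 6. By (3), it remains to bound $\lambda$ from below when $\mu_k>0$.

Let $X=\widehat\Delta$ for a maximizer $\Delta$ in (3), and write $X_a=X_{a'a''}\le1$. The support $\mathcal S$ of $X$ consists of at most $k$ forward and $k$ backward arcs. Define

$$L_{ab}=X_aH_{a''b'},\qquad a,b\in\mathcal S.$$

If $F_1$ has columns $e_{a'}$ and $F_2$ has rows $X_ae_{a''}^\top H$, for $a\in\mathcal S$, then $XH=F_1F_2$ and $L=F_2F_1$. Hence $\rho(L)=\mu_k$.

A cycle of $L$ uses each arc of $\mathcal S$ at most once, so it defines a tour of direct moves. Since $L_{ab}\le H_{a''b'}$, the rate of this tour is at least the geometric mean of the entries of $L$ along the cycle. By (5), $\lambda\ge\mu_k/(2k)$. Moreover, every closed walk decomposes into cycles, so

$$\text{the geometric mean of }L\text{ along any closed walk is at most }\lambda. \tag{9}$$

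Now apply Lemma 4 to $L$, and put $g_i=\sum_{b\in V_i}L_{a_ib}L_{ba_{i+1}}$. Then

$$\Big(\prod_ig_i\Big)^{1/\ell}\ge\frac{\mu_k^2}{216\,k},\qquad \sum_i|V_i|\le2k.$$

*Case $\ell\ge k/6$.* Let $b_i\in V_i$ give the largest term of $g_i$, which is at least $g_i/|V_i|$. By the inequality of arithmetic and geometric means,

$$\Big(\prod_i|V_i|\Big)^{1/\ell}\le\frac{2k}{\ell}\le12.$$

Applying (9) to the closed walk $a_1,b_1,\dots,a_\ell,b_\ell$, of length $2\ell$, gives $\lambda^2\ge\mu_k^2/(2592k)$.

*Case $\ell<k/6$.* Put $m_i=\lceil|V_i|/3\rceil$. Then

$$\sum_i(m_i+1)\le\tfrac23k+2\ell<k,$$

so the relays of size $m_i$ from $a_i$ to $a_{i+1}$ form a tour. Let $W_i\subseteq V_i$ index the $m_i$ largest terms of $g_i$, and let $Z_i$ be $X$ with all entries outside $W_i$ set to zero. Since $X_{a_i}\le1$,

$$(HZ_iH)_{a_i''a_{i+1}'}=\sum_{b\in W_i}H_{a_i''b'}X_bH_{b''a_{i+1}'}\ge\sum_{b\in W_i}L_{a_ib}L_{ba_{i+1}}\ge\frac{g_i}3.$$

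By Lemma 3, the $i$-th relay has gain at least $g_i/12$. The tour has duration $2\ell$, so again $\lambda^2\ge\mu_k^2/(2592k)$.

Since $2592<51^2$, (8) follows. ∎

**Remark 2.** For rational data, the factor $51\sqrt k$ is attained in polynomial time in the bit model as well. The matrix $H$ is rational, and roots occur in only four places.

- A comparison of two greedy increments involves at most four square roots, and can be decided exactly.
- The entries of $Y_1$ and $Y_2$ can be rounded down, after which rates are compared through integer powers.
- In Proposition 6, $\lambda$ can be rounded down, with $X_1$ scaled down to preserve periodicity. The flow problem then has rational data.
- The entries of the final $\Delta$ can be rounded up, which preserves the witness.

With relative precision $\varepsilon$ the total loss is a factor $1+O(\varepsilon)$. For a small fixed $\varepsilon$ this is absorbed by $\sqrt{2592}<51$.

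### 4.5 Limits on computing the margin

The Densest $k$-Subgraph problem asks for $k$ vertices of a graph spanning as many edges as possible. The Strongish Planted Clique Hypothesis [17] states that, for some $\delta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a planted clique of size $\lceil n^\delta\rceil$, with success probability at least $2/3$ in each case.

Manurangsi, Rubinstein and Schramm [17, Theorem 2] proved that, under this hypothesis, no algorithm approximates Densest $k$-Subgraph within a factor $o(k)$ in time $f(k)\,\mathrm{poly}(n)$, for any function $f$. This holds even on graphs promised to contain a $k$-clique. We transfer their bound to the margin. A similar transfer, for a bipartite density problem, appears in [10].

**Theorem 2.** Fix $\gamma\in(0,\infty]$, rational if finite. Let $\mathcal F$ consist of all edges, or of all edges other than self-loops. The following hold already for acyclic positive networks with one input node and one output node.

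1. Deciding whether $r_k(\gamma)\le w$, with $k$ and $w$ part of the input, is NP-hard. It is also W[1]-hard with parameter $k$.
2. Suppose that an algorithm runs in time $f(k)$ times a polynomial in the input size. Suppose that, whenever $r_k(\gamma)<\infty$, it returns a $\gamma$-critical modification with at most $k$ edges, all in $\mathcal F$, and norm at most $\alpha(k)r_k(\gamma)$. Then Densest $k$-Subgraph on graphs with a $k$-clique can be approximated within $20\alpha(k)^2$ in time of the same form. Under the Strongish Planted Clique Hypothesis, $\alpha(k)=o(\sqrt k)$ is therefore impossible.

**Proof.** Let $Z$ be the adjacency matrix of a simple graph on $n_0$ vertices, and let $\beta=\lceil2k(1+1/\gamma)\rceil$. Take $n=2n_0+1$ and

$$A=\begin{bmatrix}0&\beta Z&0\\0&0&0\\0&0&0\end{bmatrix},\qquad B=e_n,\qquad C=e_n^\top, \tag{10}$$

with blocks of sizes $n_0,n_0,1$. Then $M=I+A$, $MB=e_n$ and $CM=e_n^\top$.

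For sets $S=\{s_1,\dots,s_k\}$ and $T=\{t_1,\dots,t_k\}$ of $k$ vertices each, the matrix $\Delta=\sum_ie_{n_0+t_i}e_{s_i}^\top$ belongs to $\mathcal D_k$. Hence

$$\mu_k\ge\rho(\Delta M)=\beta\rho(Z_{ST}). \tag{11}$$

Conversely, let $\Delta$ be critical with at most $k$ edges. Let $S$ be the set of its sources in the first block, and let $T$ be the set of $t\in\{1,\dots,n_0\}$ for which $n_0+t$ is a target. Propositions 4 and 5 give $\rho(\widehat\Delta_+H)\ge1$. This spectral radius involves only the principal submatrix of $H$ on the indices used by $\widehat\Delta$. Bounding the norm of that submatrix gives

$$\frac1{\bar\sigma(\Delta)}\le1+\frac1\gamma+\beta\bar\sigma(Z_{ST})\le\beta\Big(\frac1{2k}+\bar\sigma(Z_{ST})\Big), \tag{12}$$

where an empty submatrix has norm zero. Note that $\bar\sigma(Z_{ST})^2$ is at most the number of ones in $Z_{ST}$.

*Part 1.* If the graph contains $K_{k,k}$, then (11) gives $r_k(\gamma)\le1/(\beta k)$. Otherwise $Z$ has no $k\times k$ submatrix of ones, and (12) gives

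$$\frac1{r_k(\gamma)}\le\beta\Big(\frac1{2k}+\sqrt{k^2-1}\Big)<\beta k.$$

Detecting a subgraph $K_{k,k}$ is NP-hard, and it is W[1]-hard in $k$ by Lin's theorem [18].

*Part 2.* Write $\alpha=\alpha(k)\ge1$. The cases $k\le2$ and $\alpha>k$ are trivial, since in the latter a single edge suffices. A $k$-clique gives $\mu_k\ge\beta(k-1)$ by (11). For the returned modification, (12) then yields

$$\bar\sigma(Z_{ST})\ge\frac{k-1}\alpha-\frac1{2k}\ge\frac k{2\alpha}.$$

So $S\cup T$ has at most $2k$ vertices and spans at least $k^2/(8\alpha^2)$ edges.

Deleting a vertex of minimum degree from a graph on $j$ vertices retains at least a fraction $(j-2)/j$ of its edges. Repeating this until $k$ vertices remain retains at least a fraction

$$\frac{k(k-1)}{2k(2k-1)}\ge\frac15.$$

If $|S\cup T|<k$, we add arbitrary vertices instead. In both cases we obtain $k$ vertices spanning at least $k^2/(40\alpha^2)$ edges, whereas the optimum is less than $k^2/2$. The last assertion follows from [17, Theorem 2]. ∎

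### 4.6 Interpretations

Two effects distinguish $k$ edges from one. To isolate them, replace $\beta Z$ in (10) by an arbitrary matrix $P\ge0$, and take $\gamma=\infty$ and $\mathcal F=\{(i,n_0+i):i\le n_0\}$. A modification is then given by weights $w_i$. Its norm is $\max_i|w_i|$, and $\rho(\widehat\Delta H)=\rho(\operatorname{diag}(w)P)$. Hence

$$\mu_k=\max_{|S|\le k}\rho(P_{SS}). \tag{13}$$

(i) *Edges in series.* If $P$ is the cyclic shift of order $k\ge2$, then $r_{k-1}(\infty)=\infty$ but $r_k(\infty)=1$. Margins for fewer edges give no warning. Long tours detect this case.

(ii) *Edges in parallel.* If $P$ is the $k\times k$ matrix of ones, then $\mu_k=k$, while every tour of direct moves has rate at most one. Relays are therefore needed to improve on a factor of order $k$.

Lemma 4 shows that both effects can be accounted for within a single budget of edges.

## 5 Applications

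### 5.1 Network fragility

When every edge is a candidate and only stability is of interest, a simpler procedure suffices. For $k\le n$, let $\sigma_k(M)=\max_{|S|,|T|\le k}\bar\sigma(M_{ST})$.

**Proposition 7.** Let $\mathcal F=\mathcal V\times\mathcal V$ and $k\le n$. Then

$$r_{2k-1}(\infty)\le\frac1{\sigma_k(M)}\le r_k(\infty),$$

with equality on the right if $A$ is symmetric. Moreover, some destabilizing modification of norm at most $\sqrt k\,r_k(\infty)$ consists of at most $k$ edges with a common source.

**Proof.** If $\Delta\in\mathcal D_k$ has sources $S$ and targets $T$, then $\rho(\widehat\Delta H)=\rho(\Delta M)\le\bar\sigma(M_{ST})$. This gives the right inequality.

Let $x$ and $v$ be non-negative unit left and right singular vectors for the largest singular value of an optimal submatrix, padded with zeros. The modification $vx^\top/\sigma_k(M)$ has the witness $(v,0)$. Proposition 5 replaces it by one whose edges form a forest on at most $2k$ vertices, hence number at most $2k-1$. This gives the left inequality.

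If $A$ is symmetric, then $M$ is positive definite, so $\bar\sigma(M_{ST})^2\le\rho(M_{SS})\rho(M_{TT})$. Thus $\sigma_k(M)=\max_{|S|\le k}\rho(M_{SS})$, and unit self-loops on an optimal $S$ attain this value in (3).

Finally, keep the $k$ largest entries of each row of $M$, and let $p^\top$ be a truncated row of largest norm, say row $s$. Comparison with the Frobenius norm gives $\|p\|\ge\sigma_k(M)/\sqrt k$. The modification $pe_s^\top/\|p\|^2$ has norm $1/\|p\|$ and the witness $(p,0)$. ∎

Truncating rows in this way is a familiar step in sparse principal component analysis [3,14].

### 5.2 Subnetworks of large spectral radius

Let $P\ge0$ be any square matrix, not necessarily symmetric, and apply Theorem 1 to the network of Section 4.6. If $\lambda>0$, the sources of the returned modification form a set $S$ with $|S|\le k$ and $\rho(P_{SS})\ge\lambda$. By (13),

$$\rho(P_{SS})\ge\frac1{51\sqrt k}\max_{|T|\le k}\rho(P_{TT}).$$

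If $\lambda=0$, the maximum is zero. Thus the largest growth rate of a subnetwork on at most $k$ nodes of a weighted directed network can be approximated within $51\sqrt k$ in polynomial time.

## 6 Conclusions

For stable positive networks, the stability and $\mathcal H_\infty$ margins under modification of $k$ edges, measured in spectral norm, can be determined within a factor $O(\sqrt k)$ in polynomial time for any candidate set. The algorithm returns both a critical modification and a lower bound on the norm of every critical modification with at most $k$ candidate edges. The efficient exact computation available for one edge does not extend to general $k$ unless P = NP. Under the Strongish Planted Clique Hypothesis, the order $\sqrt k$ is best possible.

We have not optimized the constant $51$ or the running time. Our arguments rely on positivity and on the spectral norm, and they do not cover the $\mathcal H_2$ norm or Laplacian dynamics.
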